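\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\dd{{\rm d}}
\def\II{{\rm I}}
\def\vt{\vartheta}
\def\one{\mathbf{1}}
\def\qed{\hfill$\square$\medskip}

\begin{document}
\title{On Score-Function Tests for Stochastic Processes:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kutoyants (2014) constructed asymptotically distribution free tests of a
parametric hypothesis for small noise diffusions, ergodic diffusions, periodic
Poisson processes and nonlinear autoregression. We give one short proof for all
these tests. The score-function process is treated as a single stochastic
integral whose values are functions of the parameter. The Cauchy--Schwarz
inequality then permits the substitution of any consistent estimator,
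anticipating or not. At the end point the resulting expansion is the likelihood
equation, and this produces the Brownian bridge. The only limit theorems needed
are the law of large numbers and the central limit theorem for real martingales.
\end{abstract}

\noindent MSC Classification: 62M02, 62G10, 62G20.

\bigskip
\noindent {\sl Key words: goodness-of-fit, score-function process, Brownian
bridge, Cram\'er--von Mises statistic, diffusion process, Poisson process,
autoregression.}

\section{Introduction}

This note concerns testing that an observed stochastic process belongs to a
given family indexed by $\vt\in\Theta=(a,b)$. One wants a test in the class
${\cal K}_\alpha$, that is, with rejection probability tending to $\alpha$ for
every $\vt$. One also wants it to be {\it asymptotically distribution free}
(ADF): the limit law of its statistic should involve neither $\vt$ nor the
family.

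For i.i.d.\ data and a simple hypothesis the Cram\'er--von Mises statistic has
this property. Its limit is
$$
\Delta=\int_0^1B(t)^2\,\dd t,
$$
with $B$ a Brownian bridge. The law of $\Delta$ is continuous, and we write
$c_\alpha$ for its $(1-\alpha)$-quantile. Estimating a parameter destroys the
property (Darling \cite{Dar}), which can be restored by the transformation of
Khmaladze \cite{Kh}.

Kutoyants \cite{K14} found an easier remedy for four models of stochastic
processes. Let $Z_n(x)$ be the part of the normalized score, at the maximum
likelihood estimator (MLE) $\hat\vt_n$, that comes from the observations whose
time or state is below $x$. Let $\II_n$ and $q_n(x)$ estimate the Fisher
information and its density in $x$. The main result of \cite{K14}, stated there
as Propositions 1--6, is that
\begin{equation}\label{main}
\Delta_n=\frac1{\II_n^2}\int_{\RR}Z_n(x)^2q_n(x)\,\dd x\Longrightarrow\Delta ,
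\end{equation}
so that the test $\one_{\{\Delta_n>c_\alpha\}}$ is ADF and lies in
${\cal K}_\alpha$.

The principal obstacle is that $\hat\vt_n$ depends on the whole path and stands
inside an It\^o integral. In \cite{K14} the integral is either removed by the
It\^o formula, after smoothing if necessary, or computed with a preliminary
estimator. The six resulting statistics are expanded one at a time. The
expansions of the MLE are taken from the monographs \cite{K94,K98,K04}, and
several of the remainder estimates are omitted. The details for the first
statistic are in \cite{K15}, where the pathwise formula is differentiated in
$\vt$ and the leading term is shown to cancel.

Our aim is to replace all this by one expansion (Lemma \ref{L3}). It rests on
the inequality
$$
\|M_n(\eta)-M_n(\vt_0)\|\le|\eta-\vt_0|^{1/2}\,\|D_n\|,\qquad \|D_n\|=O_P(1),
$$
where $M_n(\eta)$ is the martingale part of the score-function process,
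$D_n$ is its derivative in $\eta$, and both norms are $L^2$ norms. The
inequality holds for all $\eta$ at once, so it does not matter whether the
estimator substituted for $\eta$ anticipates, or how fast it converges. The
pathwise formulas never have to be expanded. The theory of the MLE is not needed
either, since the expansion of $\hat\vt_n$ is the case $x=\infty$ of the same
lemma. For each model it remains to check a law of large numbers and the
continuity of the weight.

The separate tools are known. The bridge limit of a cumulative score at the MLE
appears in Wei \cite{Wei}, Horv\'ath and Parzen \cite{HP}, and Hjort and Koning
\cite{HK}. Negri and Nishiyama \cite{NN12} give a general version for change
point problems, in which functional convergence of the score and uniform
convergence of its derivative are hypotheses. Processes indexed by the state
were studied in the uniform metric in \cite{KS,NN09}. Tsukuda and Nishiyama
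\cite{TN} treat them in $L^2$, for discrete observations and simple hypotheses.
Our Lemma \ref{L2} is their projection argument, with Lenglart's inequality
\cite{Len} (Lemma \ref{L1}) in place of stationarity. The inequality displayed
above is the simplest Sobolev embedding; for such embeddings applied to
stochastic integrals with a parameter see Sznitman \cite{Sz} and Yoshida
\cite{Yo}. Lemma \ref{L4} follows the classical arguments of Wald and Cram\'er.

\section{Score-Function Processes}

We denote the true value by $\vt_0$ and differentiation in $\vt$ by a dot. For
random quantities $\to$ means convergence in probability. The regularity
conditions are those of \cite{K14}, read as follows: $\Theta$ is bounded, bounds
are uniform in $\vt$ (but see the remark after Proposition \ref{P1}), and the
derivatives that occur in the pathwise formula of a statistic exist and are
jointly continuous. Functions of $\vt$ are extended to $[a,b]$ by continuity.

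We use standard stochastic calculus \cite{Pr} and the following central limit
theorem \cite[Section 5.5]{LS}. {\it Consider real locally square integrable
martingales starting from $0$, whose jumps are bounded by constants tending to
$0$. If their predictable brackets at the terminal time tend in probability to a
constant $\beta$, then their terminal values converge in law to
${\cal N}(0,\beta)$.}

\subsection{The Common Argument}

The three continuous time models, described in full in the next subsections,
share the following notation. Here $n\to\infty$, $Y_s$ is the state, $\xi_s$ is
the variable compared with $x$, and $S$ and $v$ are functions of $(\vt,y)$.
\begin{center}
\begin{tabular}{l|cccccc}
 & $n$ & $r_n$ & $Y_s$ & $\xi_s$ & $S$ & $v$\\ \hline
small noise & $\varepsilon^{-2}$ & $1$ & $(s,X_s)$ & $s$ & drift & $\sigma^2$\\
ergodic & $T$ & $1/T$ & $X_s$ & $X_s$ & drift & $\sigma^2$\\
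Poisson & $n$ & $1/n$ & $s\bmod\tau_*$ & $s\bmod\tau_*$ & $\lambda$ & $\lambda$
\end{tabular}
\end{center}
Put
$$
g=\dot S/v,\qquad \dd m=r_n\,\dd s,\qquad
\dd R_s(\vt)=\sqrt n\,r_n\,[\dd X_s-S(\vt,Y_s)\,\dd s].
$$
We usually suppress the argument $Y_s$. Time integrals without limits extend
over the observation interval. The process $N=R(\vt_0)$ is a locally square
integrable martingale with $\dd\langle N\rangle=v(\vt_0)\,\dd m$. In all three
models the likelihood $L$ satisfies
\begin{equation}\label{lik}
\frac1n\ln\frac{L(\vt)}{L(\vt_0)}
=\frac1{\sqrt n}\int\Bigl(\int_{\vt_0}^{\vt}g(u)\,\dd u\Bigr)\dd N-J_n(\vt),
\qquad J_n(\vt)=\int k(\vt)\,\dd m,
\end{equation}
where $k(\vt)=\int_{\vt_0}^{\vt}g(u)[S(u)-S(\vt_0)]\,\dd u$. For the diffusions,
$k(\vt)=[S(\vt)-S(\vt_0)]^2/(2\sigma^2)$. The MLE maximizes the continuous
version of $L$ over $[a,b]$.

All the statistics are built from
\begin{equation}\label{Z}
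Z_n(\eta,\vt)(x)=\int g(\eta)\,e^n_s(x)\,\dd R_s(\vt),\qquad
e^n_s(x)=\one_{\{s>s_n\}}\,\phi_n(x-\xi_s),
\end{equation}
where $x\in\RR\cup\{\infty\}$. The segment $[0,s_n]$ may be set aside for a
preliminary estimator. The Borel function $\phi_n$ has values in $[0,1]$, and
$\phi_n(z)=\one_{\{z>0\}}$ for $|z|\ge d_n$, where $d_n\to0$. Unless stated
otherwise, $s_n=d_n=0$. In \eqref{main} we take $Z_n=Z_n(\eta_n,\hat\vt_n)$ with
a consistent estimator $\eta_n$; formula \eqref{version} below gives this a
meaning.

We shall check four conditions in each model.

\medskip
${\cal C}_1.$ {\it The functions $|\dot S|,|\ddot S|,|g|,|\dot g|,v$ are bounded
by some $G(y)\ge1$ such that $\int G^3\dd m=O_P(1)$ and
$\int_0^{s_n}G^3\dd m\to0$.}

\smallskip
${\cal C}_2.$ {\it The jumps of $\int g(\vt_0)\,\dd N$ are bounded by
$Cn^{-1/2}$. There is a function $q\ge0$ with
$\II=\int_\RR q(y)\,\dd y\in(0,\infty)$ such that for every bounded Borel $w$}
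$$
\int w(\xi_s)\,g(\vt_0)^2\,\dd\langle N\rangle\longrightarrow
\int_\RR w(y)q(y)\,\dd y .
$$

${\cal C}_3.$ {\it For every $\vt$, $J_n(\vt)$ has a nonrandom limit $J(\vt)$,
and $\inf_{|\vt-\vt_0|>\delta}J(\vt)>0$ for every $\delta>0$.}

\smallskip
${\cal C}_4.$ {\it $\II_n\to\II$, and for some integrable $\rho:\RR\to(0,1]$ we
have $\sup q/\rho<\infty$ and $\sup|q_n-q|/\rho\to0$.}

\medskip
Let $\HH$ be the Hilbert space of functions on $\RR\cup\{\infty\}$ with the norm
$$
\|z\|^2=z(\infty)^2+\int_\RR z(x)^2\rho(x)\,\dd x .
$$
Let $e(y)\in\HH$ be the function $x\mapsto\one_{\{y<x\}}$, and put
$$
\tau(x)=\frac1{\II}\int_{-\infty}^xq(y)\,\dd y,\qquad
U_n=\int g(\vt_0)\,e(\xi_s)\,\dd N_s .
$$
By ${\cal C}_2$,
\begin{equation}\label{info}
\int g(\vt_0)^2\,e(\xi_s)\,\dd\langle N\rangle\longrightarrow\II\,\tau
\end{equation}
at each $x\le\infty$. Both sides are nondecreasing and $\tau$ is continuous, so
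the convergence is uniform, and hence holds in $\HH$.

Integrals such as $U_n$ are defined coordinatewise in an orthonormal basis. The
only estimate we need for them is the following.

\begin{lemma}\label{L1}
Let $h$ be predictable, with values in a separable Hilbert space, and let
$Q=\int\|h_s\|^2\dd\langle N\rangle_s$ be finite a.s. Then for $A,\delta>0$
$$
\Pb\Bigl(\Bigl\|\int h\,\dd N\Bigr\|>A\Bigr)\le\frac{\delta}{A^2}+\Pb(Q>\delta).
$$
In particular, the integral is $O_P(1)$ or $o_P(1)$ whenever $Q$ is.
\end{lemma}
{\bf Proof.} Let $Q_s$ be the integral defining $Q$, taken over $[0,s]$, and put
$h'_s=h_s\one_{\{Q_s\le\delta\}}$. This process is predictable, and the It\^o
isometry, summed over the coordinates, gives
$\Ex\|\int h'\dd N\|^2\le\delta$. On $\{Q\le\delta\}$ the integrals of $h$ and
$h'$ coincide. Apply Chebyshev's inequality.\qed

Approximating $h$ by its finite-dimensional projections, we see from the lemma
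that bounded linear maps commute with the integral. By the stochastic Fubini
theorem, an $\HH$-valued integral agrees for almost all $x$ with the real
integral computed at that $x$.

\begin{lemma}\label{L2}
Under ${\cal C}_2$, $U_n\Rightarrow U_*=\sqrt{\II}\,W(\tau(\cdot))$ in $\HH$,
where $W$ is a Wiener process.
\end{lemma}
{\bf Proof.} For $z\in\HH$ the scalar product
$(U_n,z)=\int g(\vt_0)\,(e(\xi_s),z)\,\dd N_s$ is the terminal value of a real
martingale whose bracket tends to $\int_\RR(e(y),z)^2q(y)\,\dd y$. This is the
variance of $(U_*,z)$, because $U_*$ has covariance
$\int_{-\infty}^{x\wedge x'}q(y)\,\dd y$. The central limit theorem therefore
gives $P_jU_n\Rightarrow P_jU_*$, where $P_j$ projects on the first $j$ basis
vectors. By Lemma \ref{L1} and ${\cal C}_2$,
$$
\limsup_n\Pb\bigl(\|U_n-P_jU_n\|>A\bigr)\le
\frac1{A^2}\int_\RR\|e(y)-P_je(y)\|^2q(y)\,\dd y .
$$
As $j\to\infty$ the right side tends to $0$ by dominated convergence, and
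$P_jU_*\to U_*$. Hence $\Ex F(U_n)\to\Ex F(U_*)$ for every bounded Lipschitz
$F$.\qed

{\it Substitution of an estimator.} We split \eqref{Z} as
\begin{equation}\label{split}
Z_n(\eta,\vt)=M_n(\eta)-\sqrt n\int g(\eta)\,[S(\vt)-S(\vt_0)]\,e^n_s\,\dd m,
\end{equation}
where $M_n(\eta)=\int g(\eta)\,e^n_s\,\dd N_s$ is the only stochastic integral.
Regard $u\mapsto\dot g(u,Y_s)\,e^n_s$ as an element of $L^2(\Theta;\HH)$, and
let $D_n\in L^2(\Theta;\HH)$ be its integral with respect to $N$. Lemma \ref{L1}
and ${\cal C}_1$ show that $\|D_n\|$ and $\|M_n(\vt_0)\|$ are $O_P(1)$.
Integration from $\vt_0$ to $\eta$ is a bounded linear map, so for each $\eta$,
almost surely,
\begin{equation}\label{version}
M_n(\eta)=M_n(\vt_0)+\int_{\vt_0}^{\eta}D_n(u)\,\dd u .
\end{equation}
We take the right side as the definition of $M_n(\eta)$ for all $\eta$
simultaneously. The Cauchy--Schwarz inequality gives
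\begin{equation}\label{key}
\|M_n(\eta)-M_n(\vt_0)\|\le|\eta-\vt_0|^{1/2}\,\|D_n\|,\qquad \eta\in[a,b].
\end{equation}

Both constructions of \cite{K14} compute this same function. The first uses a
pathwise formula for the integral, continuous in $\eta$ for each $x$. It agrees
with \eqref{version} at all rational $\eta$, almost everywhere in $x$, and hence
at every $\eta$ by continuity. The second puts inside the integral an estimator
$\eta_n$ known at time $s_n$. The integrand vanishes up to that time, so the
result is $M_n(\eta_n)$ when $\eta_n$ takes finitely many values. The general
case follows by approximation, using Lemma \ref{L1}.

\begin{lemma}\label{L3}
Assume ${\cal C}_1$ and ${\cal C}_2$. For arbitrary random $\eta_n\to\vt_0$ and
$\vt_n\to\vt_0$ we have, in $\HH$,
$$
Z_n(\eta_n,\vt_n)=U_n-\sqrt n\,(\vt_n-\vt_0)\,\bigl(\II\,\tau+o_P(1)\bigr)+o_P(1).
$$
\end{lemma}
{\bf Proof.} By \eqref{key}, $M_n(\eta_n)=M_n(\vt_0)+o_P(1)$. By the mean value
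theorem,
$$
g(\eta_n)[S(\vt_n)-S(\vt_0)]=(\vt_n-\vt_0)\,[g(\vt_0)\dot S(\vt_0)+\zeta_s],
$$
with $|\zeta_s|\le G^2(|\eta_n-\vt_0|+|\vt_n-\vt_0|)$, so that
$\int|\zeta_s|\,\dd m\to0$. Next,
$$
\|e^n_s-e(\xi_s)\|^2\le2d_n+C\,\one_{\{s\le s_n\}} .
$$
By ${\cal C}_1$ and Lemma \ref{L1}, replacing $e^n_s$ by $e(\xi_s)$ therefore
changes $M_n(\vt_0)$ and $\int g(\vt_0)\dot S(\vt_0)\,e^n_s\,\dd m$ by $o_P(1)$.
The former becomes $U_n$. Since $\dot S=gv$, the latter becomes the left side of
\eqref{info}. Insert these in \eqref{split}.\qed

\begin{lemma}\label{L4}
Under ${\cal C}_1$--${\cal C}_3$,
$\sqrt n\,(\hat\vt_n-\vt_0)=U_n(\infty)/\II+o_P(1)$.
\end{lemma}
{\bf Proof.} Take $s_n=d_n=0$. The first term on the right of \eqref{lik} equals
$n^{-1/2}\int_{\vt_0}^{\vt}M_n(u)(\infty)\,\dd u$, which by \eqref{key} tends to
$0$ uniformly in $\vt$. Also $J_n\to J$ uniformly, because
$|\dot J_n|\le(b-a)\int G^2\dd m=O_P(1)$. Thus $L(\hat\vt_n)\ge L(\vt_0)$ gives
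$J(\hat\vt_n)\le o_P(1)$, and $\hat\vt_n\to\vt_0$ by ${\cal C}_3$.

The derivative of \eqref{lik} is $n^{-1/2}Z_n(\vt,\vt)(\infty)$. With
probability tending to one $\hat\vt_n$ is an interior point, so this derivative
vanishes there. Lemma \ref{L3} at $x=\infty$ now reads
$$
0=U_n(\infty)-\sqrt n\,(\hat\vt_n-\vt_0)\,(\II+o_P(1))+o_P(1),
$$
and $U_n(\infty)=O_P(1)$.\qed

The map $z\mapsto z-\tau z(\infty)$ is continuous on $\HH$, so Lemmas
\ref{L2}--\ref{L4} give
\begin{equation}\label{bridge}
Z_n=U_n-\tau\,U_n(\infty)+o_P(1)\Longrightarrow
\sqrt{\II}\,[W(\tau)-\tau W(1)]=\sqrt{\II}\,B(\tau).
\end{equation}
By ${\cal C}_4$ the functional $z\mapsto\int_\RR z^2q\,\dd x$ is continuous on
$\HH$, and
$\int_\RR Z_n^2\,|q_n-q|\,\dd x\le\|Z_n\|^2\sup|q_n-q|/\rho\to0$. Consequently
\begin{equation}\label{end}
\Delta_n\Longrightarrow\int_\RR B(\tau(x))^2\,\dd\tau(x)=\Delta .
\end{equation}
We have proved the following.

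\begin{proposition}\label{P1}
Assume ${\cal C}_1$--${\cal C}_4$ and let $\eta_n$ be any consistent estimator.
Then $Z_n=Z_n(\eta_n,\hat\vt_n)$ converges in law in $\HH$ to
$\sqrt{\II}\,B(\tau)$, and \eqref{main} holds. Hence
$\one_{\{\Delta_n>c_\alpha\}}$ is an ADF test of the class ${\cal K}_\alpha$.
\end{proposition}

{\bf Remark.} Condition ${\cal C}_3$ and the values of $\vt$ far from $\vt_0$
served only to prove that the MLE is consistent. If consistency is granted, as
it is in \cite{K14}, the argument runs in a neighbourhood of $\vt_0$. Local
bounds then suffice, and $\Theta$ may be unbounded.

\subsection{Small Noise Diffusion Processes}

Under the hypothesis,
$$
\dd X_t=S(\vt,t,X_t)\,\dd t+\varepsilon\sigma(t,X_t)\,\dd W_t,\qquad
X_0=x_0,\quad 0\le t\le T,
$$
with $\sigma^2>0$ and $\varepsilon\to0$. The derivatives of $S$ and $\sigma$, up
to order two in $(\vt,x)$ and of order one in $t$, are continuous and bounded.
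Let $x_t(\vt)$ be the solution for $\varepsilon=0$, and $x_t^*=x_t(\vt_0)$. The
information
$$
\II(\vt)=\int_0^T\frac{\dot S(\vt,t,x_t(\vt))^2}{\sigma(t,x_t(\vt))^2}\,\dd t
$$
is assumed positive. The identifiability assumption is that
$$
J(\vt)=\int_0^T\frac{[S(\vt,t,x_t^*)-S(\vt_0,t,x_t^*)]^2}{2\sigma(t,x_t^*)^2}\,\dd t
$$
satisfies the inequality in ${\cal C}_3$. The statistic \eqref{main} uses
$\II_n=\II(\eta_n)$ and $q_n(t)=\dot S(\eta_n,t,X_t)^2/\sigma(t,X_t)^2$ on
$[0,T]$, with $q_n=0$ elsewhere.

The inequalities of Doob and Gronwall give
\begin{equation}\label{gron}
\Ex\sup_{s\le t}|X_s-x_s^*|^2\le C\varepsilon^2t .
\end{equation}
Thus $F(s,X_s)\to F(s,x_s^*)$ uniformly in $s$ for every continuous $F$. This
proves ${\cal C}_1$--${\cal C}_3$ for any $s_n\to0$, with
$G=C(1+\sigma^2+\sigma^{-2})$ and
$q(t)=\dot S(\vt_0,t,x_t^*)^2/\sigma(t,x_t^*)^2$ on $[0,T]$. If
$\eta_n\to\vt_0$, then also $q_n\to q$ uniformly and $\II(\eta_n)\to\II$, so
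${\cal C}_4$ holds with $\rho=(1+x^2)^{-1}$.

{\it First approach.} Take $\eta_n=\hat\vt_n$ and
$H(\eta,s,z)=\int_{x_0}^zg(\eta,s,y)\,\dd y$. The It\^o formula
$$
\int_0^tg(\eta)\,\dd X_s=H(\eta,t,X_t)-\int_0^tH'_s(\eta,s,X_s)\,\dd s
-\frac{\varepsilon^2}2\int_0^t\sigma^2g'_x(\eta)\,\dd s
$$
has a right side continuous in $\eta$, and so it computes our $Z_n$. The
statistic of \cite{K14} omits the last term. This changes $Z_n$ by
$O_P(\varepsilon)$ uniformly on $[0,T]$ and does not affect the limit.

{\it Second approach.} Assume $|\dot S(\vt,0,x_0)|\ge\kappa>0$ for all $\vt$.
Take $s_n=\nu=\varepsilon^2\ln(1/\varepsilon)$, and let $\eta_n$ minimize
$\|X-x(\vt)\|_\nu$, the norm being that of $L^2[0,\nu]$. We must check that
$\eta_n$ is consistent, and we use the triangle inequality as in \cite{K14}.
Uniformly in $\vt$ we have $x_t(\vt)=x_0+tS(\vt,0,x_0)+O(t^2)$. Together with
\eqref{gron} this gives
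$$
\frac{\kappa\,\nu^{3/2}}{\sqrt3}\,|\eta_n-\vt_0|-C\nu^{5/2}
\le\|x(\eta_n)-x^*\|_\nu\le2\|X-x^*\|_\nu=O_P(\varepsilon\nu).
$$
Hence $\eta_n-\vt_0=O_P(\nu+\varepsilon\nu^{-1/2})=o_P(1)$.

Proposition \ref{P1} now yields Propositions 1 and 2 of \cite{K14}.

\begin{proposition}\label{P2}
In the small noise model both statistics satisfy \eqref{main} and define ADF
tests of the class ${\cal K}_\alpha$.
\end{proposition}

\subsection{Ergodic Diffusion Processes}

Now $T\to\infty$, the initial value is arbitrary, and
$$
\dd X_t=S(\vt,X_t)\,\dd t+\sigma(X_t)\,\dd W_t,\qquad 0\le t\le T.
$$
Here $\sigma^2>0$ is continuous, $xS+\sigma^2\le C(1+x^2)$, and $S$ is twice
continuously differentiable in $\vt$. The functions
$S,\dot S,\ddot S,\sigma^{\pm1}$ have polynomial majorants, and
\begin{equation}\label{A0}
\limsup_{|x|\to\infty}\,\sup_\vt\ {\rm sgn}(x)\,\frac{S(\vt,x)}{\sigma(x)^2}<0 .
\end{equation}
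The invariant density $f(\vt,\cdot)$ is proportional to
$$
p(\vt,x)=\sigma(x)^{-2}\exp\Bigl\{2\int_0^x\frac{S(\vt,y)}{\sigma(y)^2}\,\dd y\Bigr\}.
$$
Put $q(\vt,x)=\dot S(\vt,x)^2f(\vt,x)/\sigma(x)^2$. It is assumed that
$\II(\vt)=\int_\RR q(\vt,x)\,\dd x>0$ and that
$J(\vt)=\int_\RR k(\vt,x)f(\vt_0,x)\,\dd x$ satisfies the inequality in
${\cal C}_3$. The statistic uses $\II_n=\II(\eta_n)$ and $q_n=q(\eta_n,\cdot)$.

By \eqref{A0}, $p\le Ce^{-c|x|}$ with $c>0$, and $\dot p/p$ has a polynomial
majorant. So for $\vt$ near $\vt_0$ the functions $f$, $q$ and $|\dot q|$ have a
common exponentially decreasing majorant. This gives ${\cal C}_4$ with
$q=q(\vt_0,\cdot)$ and $\rho=(1+x^2)^{-1}$, whichever consistent estimator is
used in $\II_n$ and $q_n$. The ergodic theorem \cite[Section V.53]{RW} states
that
$$
\frac1T\int_0^TF(X_s)\,\dd s\longrightarrow\int_\RR F(x)f(\vt_0,x)\,\dd x
\quad\mbox{a.s.}
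$$
whenever the last integral converges absolutely. Conditions
${\cal C}_1$--${\cal C}_3$, with a polynomial $G$ and $s_n\le\sqrt T$, are
instances of it.

{\it First approach.} Take $\eta_n=\hat\vt_n$ and $\phi_n(z)=\phi(z/d_n)$. Here
$\phi$ is a smooth distribution function of a law on $[-1,1]$, and the positive
numbers $d_n$ tend to $0$ at any rate. With
$H(\eta,x,z)=\int_{X_0}^zg(\eta,y)\phi_n(x-y)\,\dd y$, the statistic is computed
from
$$
\int_0^Tg(\eta)\,\phi_n(x-X_s)\,\dd X_s
=H(\eta,x,X_T)-\frac12\int_0^T\sigma^2H''_{zz}(\eta,x,X_s)\,\dd s .
$$
The right side is continuous in $\eta$, so we again obtain our $Z_n$.

{\it Second approach.} Take $s_n=\sqrt T$, $d_n=0$, and any consistent
estimator $\eta_n$ based on the observations up to time $\sqrt T$.

Proposition \ref{P1} covers both cases and yields Propositions 3 and 4 of
\cite{K14}.

\begin{proposition}\label{P3}
In the ergodic model both statistics satisfy \eqref{main} and define ADF tests
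of the class ${\cal K}_\alpha$.
\end{proposition}

\subsection{Periodic Poisson Processes}

A Poisson process with $\tau_*$-periodic intensity $\lambda(\vt,t)>0$ is
observed over $n$ periods. The intensity is twice continuously differentiable in
$\vt$. We understand smoothness and strict positivity to hold uniformly, so that
$\lambda^{\pm1},\dot\lambda,\ddot\lambda$ are bounded. Put
$q(\vt,t)=\dot\lambda(\vt,t)^2/\lambda(\vt,t)$ on $[0,\tau_*]$ and $q=0$
elsewhere. It is assumed that $\II(\vt)=\int_0^{\tau_*}q(\vt,t)\,\dd t>0$ and
that for every $\delta>0$
$$
\inf_{|\vt-\vt_0|>\delta}\int_0^{\tau_*}
\Bigl[\sqrt{\lambda(\vt,t)}-\sqrt{\lambda(\vt_0,t)}\Bigr]^2\dd t>0 .
$$
Take $s_n=\tau_*[\sqrt n]$, a consistent estimator $\eta_n$ based on the first
$[\sqrt n]$ periods, $\II_n=\II(\eta_n)$ and $q_n=q(\eta_n,\cdot)$.

Here $\int F(Y_s)\,\dd m=\int_0^{\tau_*}F(t)\,\dd t$ exactly, and $N$ has jumps
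of size $n^{-1/2}$. So ${\cal C}_1$ and ${\cal C}_2$ hold with a constant $G$.
Write $\lambda_0=\lambda(\vt_0)$. The inequality $\ln u\le2(\sqrt u-1)$ gives
$$
k=\lambda-\lambda_0-\lambda_0\ln(\lambda/\lambda_0)
\ge\bigl(\sqrt\lambda-\sqrt{\lambda_0}\bigr)^2,
$$
which proves ${\cal C}_3$. Condition ${\cal C}_4$ holds with
$\rho=(1+x^2)^{-1}$ because $q$ and $\dot q$ are bounded. We obtain
Proposition 5 of \cite{K14}.

\begin{proposition}\label{P4}
In the Poisson model the statistic satisfies \eqref{main} and defines an ADF
test of the class ${\cal K}_\alpha$.
\end{proposition}

\section{Other tests and models}

\subsection{Other tests}

Consider the small noise or the Poisson model with a preliminary estimator. The
index $x=t$ is then a time, and the right-continuous It\^o integral
$t\mapsto M_n(\eta_n)(t)$ is itself a locally square integrable martingale. In
the Poisson case the filtration is generated by the first $[\sqrt n]$ periods
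and by the later periods up to phase $t$.

The jumps of this martingale are bounded by $Cn^{-1/2}$, and by ${\cal C}_1$ and
\eqref{info} its bracket tends to $\II\tau(t)$ for each $t$. These two
properties imply convergence in law to $U_*$ in the Skorokhod space (Rebolledo
\cite{Re}). Since $d_n=0$, the estimates of the $\dd m$-integral in Lemma
\ref{L3} are uniform in $t$. Also $U_n(\infty)=M_n(\eta_n)(\infty)+o_P(1)$.
Therefore $Z_n=M_n(\eta_n)-\tau M_n(\eta_n)(\infty)+o_P(1)$ uniformly, and
$$
\II_n^{-1/2}\sup_t|Z_n(t)|\Longrightarrow\sup_{0\le u\le1}|B(u)| .
$$
This includes the Kolmogorov--Smirnov limit displayed in
\cite[Section 3.1]{K14}. The analogous test for ergodic diffusions, which is
only mentioned there, is not treated here.

\subsection{Nonlinear AR process}

Let $X_j=S(\vt,X_{j-1})+\varepsilon_j$, $j=1,\ldots,n$, with i.i.d.\
innovations of known density $f>0$, and put $\ell=\ln f$. The assumptions of
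\cite{K14} are as follows. The derivatives
$\ell',\ell'',\ell''',\dot S,\ddot S$ are continuous and bounded. The series is
stationary and obeys the law of large numbers, and its invariant density
satisfies $\varphi(\vt,x)\le C|x|^{-1-\gamma}$ with $\gamma>0$. Put
$$
\II_f=\Ex\,\ell'(\varepsilon_1)^2,\qquad
q(\vt,x)=\II_f\,\dot S(\vt,x)^2\varphi(\vt,x),\qquad
\II(\vt)=\int_\RR q(\vt,x)\,\dd x .
$$
In this model it is also an assumption of \cite{K14} that $\II=\II(\vt_0)>0$ and
\begin{equation}\label{armle}
u_n=\sqrt n\,(\hat\vt_n-\vt_0)
=\frac{-1}{\II\sqrt n}\sum_{j=1}^n\ell'(\varepsilon_j)\,\dot S(\vt_0,X_{j-1})+o_P(1).
\end{equation}
The statistic is \eqref{main} with $\II_n=\II(\hat\vt_n)$,
$q_n=q(\hat\vt_n,\cdot)$ and
$$
Z_n=\frac{-1}{\sqrt n}\sum_{j=1}^n\ell'\bigl(X_j-S(\hat\vt_n,X_{j-1})\bigr)\,
\dot S(\hat\vt_n,X_{j-1})\,e(X_{j-1}).
$$

Since $|f'|+|f''|\le Cf$, both $f'$ and $f''$ are integrable with integral zero.
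Hence $\Ex\ell'(\varepsilon_1)=0$, $\Ex\ell''(\varepsilon_1)=-\II_f$, and $f$
and $f'$ are bounded. Let $N$ be the martingale with jumps
$-n^{-1/2}\ell'(\varepsilon_j)$ at the times $j$. Take $Y_j=\xi_j=X_{j-1}$,
$g=\dot S$ and $\rho(x)=(1+|x|)^{-1-\gamma/2}$. Then ${\cal C}_2$ is the law of
large numbers. So \eqref{info}, Lemmas \ref{L1} and \ref{L2}, and \eqref{key}
hold with the same proofs, and \eqref{armle} says that
$u_n=U_n(\infty)/\II+o_P(1)$.

Taylor's formula gives
$$
Z_n=M_n(\hat\vt_n)+\frac{u_n}n\sum_{j=1}^n\ell''(\varepsilon_j)\,
\dot S(\vt_0,X_{j-1})^2\,e(X_{j-1})+O_P(n^{-1/2}).
$$
The first term is $U_n+o_P(1)$ by \eqref{key}. The variables
$\ell''(\varepsilon_j)+\II_f$ are bounded martingale differences, so replacing
$\ell''(\varepsilon_j)$ by $-\II_f$ changes the average by a term with mean
square norm $O(1/n)$. By \eqref{info} the average therefore tends to
$-\II\tau$, and \eqref{bridge} follows.

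To deduce \eqref{end} we need ${\cal C}_4$. The equation
$$
\varphi(\vt,x)=\int_\RR f(x-S(\vt,y))\,\varphi(\vt,y)\,\dd y
$$
shows that the densities $\varphi(\vt,\cdot)$ are uniformly bounded and
uniformly Lipschitz. By the tail bound and the Arzel\`a--Ascoli theorem they are
relatively compact for the norm $\sup|\cdot|/\rho$. Any limit point as
$\vt\to\vt_0$ is a density solving the equation for $\vt_0$. It equals
$\varphi(\vt_0,\cdot)$, since a chain with a positive transition density has at
most one invariant law. As $\dot S$ and $\ddot S$ are bounded, we get
$\sup|q(\vt,\cdot)-q(\vt_0,\cdot)|/\rho\to0$, and ${\cal C}_4$ follows. This
proves Proposition 6 of \cite{K14}.

\begin{proposition}\label{P5}
In the autoregressive model the statistic satisfies \eqref{main} and defines an
ADF test of the class ${\cal K}_\alpha$.
\end{proposition}

\end{document}
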